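# Sensing under Unknown Pauli Noise Is Equivalent to Learning a Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the evolution time needed to estimate a specified Pauli coefficient of a Hamiltonian when the noise is only known to lie in some family. We assume noiseless ancillas and fast control. The family can be any set of Pauli dissipators of total rate at most $\Gamma$. Off-diagonal dissipation is also allowed, except between errors that differ by the target Pauli. The optimal time for accuracy $\varepsilon$ is
$$\Theta\Big(1/\varepsilon+\inf_\eta\big[T_{\rm learn}(\eta)+\eta/\varepsilon^2\big]\Big),$$
where $T_{\rm learn}(\eta)$ is the duration of a classical error record from which a decoder with failure rate $\eta$ can be learned. The main step turns every adaptive sensing protocol into such a learner. For a class of noise supports of VC dimension $d$, each permitting Heisenberg scaling when known, the optimal time is $\Theta(1/\varepsilon+\min\{\sqrt d/\varepsilon,\Gamma/\varepsilon^2\})$, however many Paulis the supports contain. On enough qubits, power-law tails of the rates give every exponent between the Heisenberg and standard quantum limits. Both reductions preserve polynomial running time. Hence, if quantum-secure pseudorandom functions exist, some noise permits the Heisenberg limit in principle but confines every efficient sensor to the standard quantum limit. Finally, finding an unspecified Hamiltonian term can take time $\Omega(\varepsilon^{-3/2})$ even when the noise is known.

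## I. Introduction

A coefficient of a noiseless Hamiltonian can be estimated to accuracy $\varepsilon$ in evolution time of order $1/\varepsilon$. This is the Heisenberg limit (HL), and it can be reached for many-body Hamiltonians of unknown structure [2, 3]. Markovian noise usually raises the cost to the standard quantum limit (SQL), of order $1/\varepsilon^2$. For known noise the boundary is understood: quantum error correction (QEC) restores the HL exactly when the signal lies outside the Lindblad span [4, 5].

Noise is rarely known, and the time spent characterizing it is part of the cost of sensing. Romanov et al. [1] showed that this cost need not destroy the HL. For a Lindbladian with few Pauli terms, they identify the frequent errors and then correct them. This yields every Hamiltonian term that is neither an error nor a product of two errors. They leave open whether sparsity can be relaxed. Without a structural assumption, the best possible guarantee is at the SQL [8].

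Much lies between these cases. A burst that scrambles an unknown region of a device has exponentially many Pauli terms, but a short description. This raises a general question: what must be known about the noise in order to beat the SQL, and what does the missing knowledge cost?

We answer this question for a specified Pauli coefficient and every family of Pauli noise of bounded total rate, assuming noiseless ancillas and fast control. The answer also covers all dissipators for which the target satisfies the condition of Ref. [1]. Sensing turns out to be equivalent to a binary classification problem: given past errors, predict which of two errors with the same syndrome has occurred.

A good classifier gives a good sensor by a direct construction. Our main contribution is the converse. Any sensor, including one that never measures a syndrome, can be converted into a classifier with matching parameters. Lower bounds from classical learning theory therefore become lower bounds against all adaptive quantum protocols. In particular, the price of an unknown noise support is the square root of a VC dimension.

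## II. Overview of Results

Consider an $n$-qubit Lindbladian
$$\mathcal L(\rho)=-i\sum_{P\ne I}h_P[P,\rho]+\sum_{P,P'\ne I}a_{PP'}\Big(P\rho P'-\tfrac12\{P'P,\rho\}\Big). \tag{1}$$
Fix a target Pauli $Q\neq I$, and write $h=h_Q$ and $a_P=a_{PP}$. Pauli labels are multiplied modulo phase. We assume
$$a_{P,PQ}=0\qquad\text{for all }P\notin\{I,Q\}. \tag{2}$$

Condition (2) holds for Pauli noise, where the Kossakowski matrix $(a_{PP'})$ is diagonal. Call a set of nonidentity Paulis *$Q$-free* if it contains neither $Q$ nor any pair $P,PQ$. By positivity, (2) also holds for every Kossakowski matrix whose diagonal has $Q$-free support. This is the Hamiltonian-disjoint-from-dissipator condition of Ref. [1].

A *noise family* $\mathcal F$ is a nonempty set of rate vectors $a=(a_P)$ with $\sum_Pa_P\le\Gamma$. A *sensor* for $\mathcal F$ estimates $h$ within $\varepsilon$ with probability at least $2/3$. It must do so for every $\mathcal L$ satisfying (2) with $a\in\mathcal F$, $|h|\le1$ and $\|\mathcal L\|_\diamond\le\Lambda$. Here $\Lambda\ge2+2\Gamma$ is a known bound, which affects only the control speed. The other Hamiltonian coefficients are unknown and need not be sparse.

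Let $T_{\rm sense}(\varepsilon)$ be the infimum of the total evolution time over all adaptive sensors. Throughout, $0<\varepsilon\le1/3$, and implicit constants are universal unless indicated.

**The learning problem.** The *syndrome* of $P$ is the pair $[P]=\{P,PQ\}$. A *decoder* $D$ selects one element of each syndrome, with $D([I])=I$. Its failure rate is
$$\operatorname{err}_a(D)=\sum_{P:\,D([P])\neq P}a_P .$$
A *record of duration $t$* is a random multiset containing an independent $\mathrm{Poisson}(a_Pt)$ number of copies of each $P$. A *learner* is a randomized map from records to decoders. Let $T_{\rm learn}(\eta)$ be the infimum of the durations at which some learner achieves $\operatorname{err}_a\le\eta$ with probability at least $0.9$ for every $a\in\mathcal F$. This is ordinary supervised learning with a Poisson sample size.

**Result 1 (Sensing is equivalent to learning).** *For every target $Q$ and every noise family $\mathcal F$,*
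$$T_{\rm sense}(\varepsilon)=\Theta\Big(\frac1\varepsilon+\inf_{\eta\ge0}\Big[T_{\rm learn}(\eta)+\frac{\eta}{\varepsilon^2}\Big]\Big). \tag{3}$$
*The upper bound uses stabilizer operations and $n+2$ ancillas. The decoder enters only in post-processing.*

For a single known rate vector, (3) gives $\Theta(1/\varepsilon+\gamma/\varepsilon^2)$ with $\gamma=\min_D\operatorname{err}_a(D)$. This recovers the Lindblad-span criterion for a Pauli signal under Pauli noise.

**Optimal times beyond sparsity.** Let $\mathcal C$ be a nonempty class of $Q$-free supports. A set of nontrivial syndromes is *shattered* if every choice of one Pauli from each of them is contained in some member of $\mathcal C$. The *VC dimension* of $\mathcal C$ is the largest size of a shattered set.

**Result 2 (VC dimension and tails).**

*(a) Let $\mathcal F$ consist of all rate vectors of total rate at most $\Gamma$ that are supported within a member of $\mathcal C$. If $\mathcal C$ has VC dimension $d$, then*
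$$T_{\rm sense}(\varepsilon)=\Theta\Big(\frac1\varepsilon+\min\Big\{\frac{\sqrt d}{\varepsilon},\frac{\Gamma}{\varepsilon^2}\Big\}\Big).$$

*(b) Let $J=2^{2n-1}-1$ and $b_1\ge\dots\ge b_J\ge0$. Let $\mathcal F$ consist of all rate vectors with $Q$-free support whose $j$-th largest rate is at most $b_j$ for each $j$. Then $T_{\rm sense}(\varepsilon)=\Theta(T_*)$, where*
$$\varepsilon^2T_*^2=1+\sum_j\min\{1,b_jT_*\}.$$
*In particular, if $b_j=j^{-\alpha}$ with $\alpha>1$ and $4^n\ge\varepsilon^{-2}$, then $T_{\rm sense}=\Theta_\alpha(\varepsilon^{-2\alpha/(2\alpha-1)})$.*

The following are examples of part (a), with times given for $\varepsilon\sqrt d\le\Gamma$.

| Promise on the $Q$-free support | $d$ | Time |
|---|---|---|
| Known | $0$ | $\Theta(1/\varepsilon)$ |
| At most $M_D$ Paulis, $1\le M_D\le J$ | $M_D$ | $\Theta(\sqrt{M_D}/\varepsilon)$ |
| Inside an unknown subgroup that avoids $Q$ | $2n-1$ | $\Theta(\sqrt n/\varepsilon)$ |
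| Each error acts in one of $r$ unknown regions, no two of which cover the support of $Q$ | $\le rn$ | $O(\sqrt{rn}/\varepsilon)$ |

In the sparse case, the dissipator stage of Ref. [1] alone takes time $\widetilde O(M_D^2/\varepsilon)$. In the last two rows, $M_D$ can be exponential in $n$.

The sum in part (b) is the effective sparsity of Ref. [1] at resolution $1/T_*$. Part (b) thus settles their question about tails for a specified coefficient. These are worst-case bounds, and the hardest rates depend on $\varepsilon$.

**Drift and memory.** The upper bound $O(\sqrt{d+1}/\varepsilon)$ does not require the noise on the probe to be stationary or Markovian.

**Result 3 (Environments with memory).** *Let the probe and a finite-dimensional environment evolve under a piecewise continuous Lindbladian of diamond norm at most $\Lambda$. Suppose that its Hamiltonian and jump operators have the form*
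$$hQ\otimes I+\sum_{P\ne Q}P\otimes B_P(t),\qquad \sum_{P\in\mathcal S\cup\{I\}}P\otimes C_{\mu P}(t),$$
*with $|h|\le1$ and one fixed, unknown $\mathcal S\in\mathcal C$. Then $h$ can be estimated within $\varepsilon$, with probability at least $2/3$, in time $O(\sqrt{d+1}/\varepsilon)$.*

**Computation.** The equivalence also holds for efficient algorithms. The size of a sensor counts its gates, queries and post-processing.

**Result 4 (Computational equivalence).**

*(a) A sensor of time $T$ and size $C$ gives a learner with duration $O(T)$ and failure rate $O(\varepsilon^2T)$. Its decoder can be evaluated in quantum time $\mathrm{poly}(n,C,T,\Gamma)$. Conversely, suppose a learner has duration $t$ and failure rate $\eta$, and its decoder can be evaluated from the record in time $C$. Then it gives a sensor of time $O(t+1/\varepsilon+\eta/\varepsilon^2)$ and size $\mathrm{poly}(n,C,t,\Lambda,1/\varepsilon)$.*

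*(b) Assume there are pseudorandom functions secure against polynomial-size quantum circuits. Then there are noise families with $\Gamma=1$ and $T_{\rm sense}=O(\sqrt n/\varepsilon)$ for which, at any inverse-polynomial $\varepsilon(n)$, every polynomial-size sensor needs time $\Omega(1/\varepsilon^2)$ for all large $n$.*

**Other signals.** For $H=\theta G$ with a known Hermitian $G$, and Pauli noise, Theorem 9 in Appendix G gives an analogue of (3). There the learner outputs an approximate code. Thus, for every such signal, it is optimal up to constants to collect a classical record first and then run one fixed code.

**Unspecified terms.** Ref. [1] also discovers which Hamiltonian terms are present. That task is not governed by VC dimension.

**Result 5 (Discovery is harder than estimation).** *Fix known Pauli noise of total rate $\Gamma>0$, and set $\kappa=\sum_Pa_P^2/\Gamma^2$. Distinguishing $H=0$ from $H=\varepsilon Q$, for a uniformly random unknown Pauli $Q$, with acceptance probabilities differing by $1/4$ requires time*
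$$\Omega\big(\min\{\kappa^{-1/4}\varepsilon^{-1},\ \Gamma^{1/2}\varepsilon^{-3/2}\}\big).$$

For example, take $\Gamma=1$ and equal rates on $M_D$ Paulis, with $\varepsilon^{-2}\le M_D\le2^n/10$. At least 99% of all Paulis are then disjoint from the dissipator. Any specified one costs $O(1/\varepsilon)$, but learning all their coefficients costs $\Omega(\varepsilon^{-3/2})$.

## III. From a Decoder to a Sensor

Entangle the probe with $n$ reference qubits in the maximally entangled state $|\Phi\rangle$, and write $|P\rangle=(P\otimes I)|\Phi\rangle$. The states $|I\rangle$ and $|Q\rangle$ span a stabilizer code on which $Q$ is a logical Pauli. After an error $P$, the code's syndrome measurement reveals exactly the pair $[P]$.

Correcting with the wrong element of this pair applies a logical $Q$. This commutes with the signal, so it only flips the sign of the final Ramsey outcome. We can therefore run the experiment with an arbitrary fixed correction and determine the signs later. Training examples come from Bell measurements, which reveal $P$ itself.

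If at most $m/4$ signs are wrong, then $m$ runs of length about $1/(\varepsilon\sqrt m)$ give accuracy $\varepsilon$. The total time is $O(\sqrt m/\varepsilon)$, which explains the square root in Result 2. Appendix C gives the proof.

## IV. From a Sensor to a Decoder

Use the sensor as a test between $h=0$ and $h=3\varepsilon$. Given a record $S$, the learner simulates this test and supplies the noise itself. It replays a random half of $S$ at random times.

The test responds to a change of $h$. It must therefore respond, with strength $s\gtrsim1/(\varepsilon T)$, to a rotation about $Q$ inserted at a random time. Let $f(P)$ be the response when this rotation is followed by an extra Pauli $P$. Algebra gives $f(PQ)=-f(P)$.

A variance identity then shows that errors which really occur barely change the response:
$$\mathbb E_S\sum_Pa_P\,(f(P)-s)^2\le 4/T .$$
So the sign of $f$ is a decoder, with failure rate $O(1/(Ts^2))=O(\varepsilon^2T)$.

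The difficulty is that $f$ is computed from $S$, while the sum involves the true rates, including those of errors absent from $S$. Replaying only half of the record makes $f$ stable under removal of one example. This stability lets the bound extend to unseen errors. Appendix D gives the proof.

## V. Conclusion and Outlook

Under condition (2), the cost of unknown noise in estimating a Pauli coefficient is the cost of a classical learning problem, both statistically and computationally. Three questions remain.

**Coherent noise.** Entries $a_{P,PQ}$ give each error a continuous logical phase, which can imitate the signal [1, 7]. Our reductions do not cover them.

**Control speed.** Our sensor uses steps of length $O(1/(\Lambda^2T))$. The lower bounds hold at every speed, but we do not know the optimum at a fixed speed.

**Discovery.** We do not claim that Result 5 is tight. The exact cost of finding unknown terms under dense noise is open.

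## Appendix A: Related Work

**Error-corrected metrology.** Refs. [4–6] characterize the asymptotic precision under known noise. Ref. [9] studies the bias caused by incomplete knowledge of the noise. Luo, Wang and Chen [7] give a local criterion for Heisenberg scaling with unknown noise parameters. In their asymptotic setting, unknown rates of fixed jump operators do not change the Heisenberg coefficient. The cost found here is a finite-time, worst-case cost, which a local criterion does not capture. Ref. [19] discusses local and minimax views of sensing.

**Lindbladian learning.** Ref. [1] is our starting point. It supplies the disjointness condition and the observation that errors can be identified faster than their rates can be estimated; see also Ref. [22]. Chen and Yu [8] learn arbitrary Lindbladians at the SQL.

**Learning theory and cryptography.** Training decoders on error data is an established practice [21]. We use the one-inclusion predictor [13], applied to partial concept classes as in Ref. [14], and the standard lower bound from unseen examples [15]. Pseudorandom functions are a standard obstruction to prediction [17]. Ref. [18] proves hardness of estimation from the outcomes of a given experiment, whereas Result 4 lets the sensor choose any efficient experiment. Hidden test rounds appear in cryptographic metrology [16].

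**Techniques.** The loss in Appendix D is Lindblad's dissipation function [11]. Related commutator bounds limit the growth of Fisher information for known noise [10]. The new step is the replay construction, which obtains such a bound from a finite record without access to the rates. Lemma 3 adapts robust phase estimation [12], and Appendix H uses an integration by parts as in Ref. [20].

## Appendix B: Preliminaries

**Protocols.** A protocol has finite-dimensional noiseless ancillas and performs finitely many operations, each with finitely many outcomes. It queries $e^{u\mathcal L}$ with durations that may depend on earlier outcomes. These durations sum to at most $T$ on every branch. Parallel queries are a special case.

Only finitely many cumulative times occur over all branches. Split every query at these times, pad every branch to time $T$ with queries on a dummy register, and store all outcomes coherently. A protocol with a binary output then has a *normal form*: a pure initial state $\psi_0$, unitary controls at fixed times in $[0,T]$, and a final accepting projector $\Pi$.

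**Pauli noise.** For Hermitian $G$, define
$$\mathcal L_{\theta,a}(\rho)=-i\theta[G,\rho]+\sum_Pa_P(P\rho P-\rho).$$
Its evolution is the average of unitary evolutions under $\theta G$ in which each $P$ is applied at the times of an independent Poisson process of rate $a_P$.

**Records.** A record can be shortened by independent thinning, so a longer record never hurts. Sums over a multiset count multiplicities, and $A-E$ denotes $A$ with one copy of $E$ removed. A Poisson variable $N$ of mean $\mu$ satisfies $\mathbb E[Ng(N-1)]=\mu\,\mathbb E g(N)$. For a record $A$ of duration $t$, this gives
$$\mathbb E\sum_{E\in A}F(E,A-E)=t\sum_Pa_P\,\mathbb E\,F(P,A). \tag{4}$$

**One-inclusion theorem [13].** Let $V\subseteq\{0,1\}^X$ have VC dimension at most $d$, with $X$ finite. Join two elements of $V$ when they differ in exactly one coordinate. Then the edges can be oriented so that every out-degree is at most $d$.

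## Appendix C: The Decoder-to-Sensor Reduction

**Theorem 1.** *Suppose a learner achieves failure rate $\eta$ on $\mathcal F$, with probability at least $0.9$, from a record of duration $t$. Then $T_{\rm sense}(\varepsilon)=O(t+1/\varepsilon+\eta/\varepsilon^2)$.*

### 1. Calibration and sensing steps

Fix a representative $R_x$ of each syndrome $x$, with $R_{[I]}=I$. Set $y(P)=0$ if $P=R_{[P]}$, and $y(P)=1$ otherwise. The spaces $\operatorname{span}\{|P\rangle:P\in x\}$ are the syndrome spaces of the code $\operatorname{span}\{|I\rangle,|Q\rangle\}$. We use two kinds of step, each of length $\tau$.

- A *calibration step* prepares $|\Phi\rangle$, evolves it, and measures in the Bell basis. Any logical qubit is parked in a spare ancilla meanwhile.
- A *sensing step* evolves a code state, measures the syndrome $x$, and applies $R_x$.

These steps need $n$ reference qubits, the spare ancilla, and one ancilla for stabilizer measurements.

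We allow an environment, so that the analysis also covers Result 3. Every superoperator on the probe and environment has a unique expansion $\mathcal M=\sum_{P,P'}(P\cdot P')\otimes\mathcal M_{PP'}$. Suppose that at all times
$$\mathcal L_{QI}=-ih\,\mathrm{id},\qquad\mathcal L_{IQ}=ih\,\mathrm{id},\qquad\mathcal L_{P,PQ}=0\quad(P\notin\{I,Q\}). \tag{5}$$
With no environment, (2) implies (5), because it also removes the $Q$ component of $\sum a_{PP'}P'P$.

**Lemma 2 (Ideal process).** *Assume (5), $|h|\le1$ and $\|\mathcal L\|_\diamond\le\Lambda$. Up to total variation error $O(\Lambda^2\tau T)$, a protocol made of these steps, with total duration $T$, behaves as follows.*

1. *Pauli labels $E_1,E_2,\dots$ are drawn from a law that does not depend on the protocol's choices.*
2. *If step $j$ is a calibration step, it reports $E_j$.*
3. *If step $j$ is a sensing step, it reports $[E_j]$ and applies $Q^{y(E_j)}e^{-ih\tau Q}$ to the logical qubit.*

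*Within the same error, two more statements hold. For the generator (1), the nonidentity labels in disjoint sets of steps form independent records. If $\mathcal L_{PP}=0$ for all $P\notin\mathcal S\cup\{I\}$, then all labels lie in $\mathcal S\cup\{I\}$.*

*Proof.* Let $\mathcal E$ be the channel of one step, and let $\bar{\mathcal L}$ be the time average of the generator over that step. Then
$$\|\mathcal E-\mathrm{id}-\tau\bar{\mathcal L}\|_\diamond\le\Lambda^2\tau^2/2.$$
The maps $\mathcal E_{PP}(\sigma)=\langle P|\mathcal E(\Phi\otimes\sigma)|P\rangle$ form an instrument on the environment. Define the labels to be the outcomes of these instruments. Calibration steps then agree with the ideal process exactly.

Let $\Psi(\mathcal M)$ be a sensing step with $\mathcal M$ in place of $\mathcal E$. Define also
$$\Psi'(\mathcal M)=\sum_P\big|[P]\big\rangle\big\langle[P]\big|\otimes(Q^{y(P)}\cdot Q^{y(P)})\otimes\mathcal M_{PP}.$$
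Both constructions compose $\mathcal M$ with channels, so neither increases the diamond norm. They agree at $\mathcal M=\mathrm{id}$.

On code states, the syndrome measurement removes every term $P\cdot P'$ with $[P]\ne[P']$. By (5), the only off-diagonal terms of $\bar{\mathcal L}$ that remain sum to $-ih[Q,\cdot]$, with trivial syndrome. Hence $\Psi(\mathcal E)$ is within $O(\Lambda^2\tau^2)$ of $\Psi'(\mathcal E)$ preceded by $e^{-ih\tau Q}$. Summing over $T/\tau$ steps proves the main claim.

The label instrument is within $O(\Lambda^2\tau^2)$ of $(\delta_{PI}\,\mathrm{id}+\tau\bar{\mathcal L}_{PP})_P$. This proves the claim about $\mathcal S$. For (1), the labels are independent, and the nonidentity label of one step, if any, is within $O(\Lambda^2\tau^2)$ of a record of duration $\tau$. ∎

### 2. Frequency estimation with wrong signs

A *run* of length $u$ starts in $|I\rangle$ and performs $u/\tau$ sensing steps. Regard $Q$ as logical $X$, and $|I\rangle$ as logical zero. With probability $1/2$, measure $Z$ and let $\xi$ be twice the outcome. Otherwise, measure $Y$ and let $\xi$ be $-2i$ times the outcome. Finally, multiply $\xi$ by $\prod_j(-1)^{y(D([E_j]))}$, with the product over the steps of the run.

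Condition on the labels and the decoder. In the ideal process, the runs are then independent and satisfy
$$|\xi|=2,\qquad \mathbb E\,\xi=\pm e^{2ihu}. \tag{6}$$
The sign is positive unless the run contains a misdecoded label.

**Lemma 3.** *For every integer $m\ge4096$, there is a fixed schedule of runs of total length at most $136\sqrt m/\varepsilon$ with the following property. Suppose the runs are independent and obey (6), with $|h|\le1$ and at most $m/4$ negative signs. Then $h$ can be estimated within $\varepsilon$ with probability at least $0.95$.*

*Proof.* Let $u_0=17/(\varepsilon\sqrt m)$ and $u_k=2^{-k}u_0$. Let $K\ge0$ be the first index with $u_K\le1/2$. For $0\le k\le K$, perform $m_k=\lceil m(3/2)^k\rceil$ runs of length $u_k$. The total length is at most $8mu_0=136\sqrt m/\varepsilon$.

The average $\bar\xi_k$ at level $k$ has mean $c_ke^{2ihu_k}$ with $c_k\ge1/2$, and variance at most $4/m_k$. By Chebyshev's inequality, all averages are within $16/\sqrt m\le1/4$ of their means, except with probability at most $\frac1{64}\sum_k(2/3)^k<0.05$. On this event, each argument has error at most
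$$\arcsin(32/\sqrt m)\le\min\{\pi/6,\ 34/\sqrt m\}.$$

Since $|2hu_K|\le1$, the principal argument $\phi_K$ of $\bar\xi_K$ is within $\pi/6$ of $2hu_K$. For $k=K-1,\dots,0$, let $\phi_k$ be the argument of $\bar\xi_k$ closest to $2\phi_{k+1}$. By induction the correct branch is within $\pi/2$ of $2\phi_{k+1}$, so it is the one chosen. The estimate $\phi_0/(2u_0)$ has error at most $17/(u_0\sqrt m)=\varepsilon$. ∎

### 3. Proof of Theorem 1

Calibrate for time $t$, rounded up to a multiple of $\tau$, and run the learner. Then apply Lemma 3 with
$$m=\max\{4096,\lceil(11000\,\eta/\varepsilon)^2\rceil\}.$$
The sensing time is $O(1/\varepsilon+\eta/\varepsilon^2)$. Choose $\tau$ to divide $u_K$ and to make the error in Lemma 2 at most $0.02$.

If $\operatorname{err}_a(D)\le\eta$, the expected number of misdecoded labels is at most $136\eta\sqrt m/\varepsilon\le m/80$. By Markov's inequality, it exceeds $m/4$ with probability at most $0.05$. The total failure probability is at most $0.1+0.05+0.05+0.02<1/3$. ∎

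## Appendix D: The Sensor-to-Decoder Reduction

Let $G$ be any Hermitian operator with $\|G\|\le1$. A *witness* $W$ is a random pair $(\psi,O)$, where $\psi$ is a unit vector on the probe and an ancilla, and $O$ is Hermitian with $\|O\|\le1/2$. Define its signal, losses and leakage by
$$s(W)=\mathbb E\langle\psi|i[G,O]|\psi\rangle,\qquad \ell_W(P)=\mathbb E\|[O,P]\psi\|^2,\qquad \operatorname{leak}_a(W)=\sum_Pa_P\ell_W(P).$$
Note that $s(W)\le1$.

**Theorem 4 (Extraction).** *Suppose a protocol of time $T_0$ estimates $\theta$ within $\varepsilon$, with probability at least $2/3$, for every $\mathcal L_{\theta,a}$ with $|\theta|\le1$ and $a\in\mathcal F$. Then there are $T=O(T_0)$ and a map $S\mapsto W_S$, independent of $a$, with the following property. For every $a\in\mathcal F$, a record $S$ of duration $2T$ satisfies*
$$s(W_S)\ge\frac1{6\varepsilon T},\qquad\operatorname{leak}_a(W_S)\le\frac{25}T$$
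*with probability at least $0.92$.*

### 1. Replaying a record

Repeat the protocol a constant number of times, and accept if the median estimate exceeds $3\varepsilon/2$. This gives a test of time $T=O(T_0)$. For every $a\in\mathcal F$, it accepts with probability at most $0.01$ at $\theta=0$ and at least $0.99$ at $\theta=3\varepsilon$. Put the test in normal form.

Fix $\theta$ and a multiset $S$. The *replay* of $S$ assigns its elements independent uniform times in $[0,2T]$. It runs the test under the Hamiltonian $\theta G$, and applies each element at its assigned time if that time is at most $T$. Let $p_S(\theta)$ be the acceptance probability.

Let $\psi_t$ be the state at time $t$, and let $A_t$ be the multiset of elements not yet applied. Given the past, these elements have independent uniform times in $[t,2T]$. Each is therefore applied at rate
$$\lambda_t=1/(2T-t).$$
For any multiset $A$, define
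$$O_t(A)=\mathbb E\big[U(T,t)^\dagger(\Pi-\tfrac12)U(T,t)\big],$$
where $U(T,t)$ is the propagator when the elements of $A$ receive independent uniform times in $[t,2T]$. Then $\|O_t(A)\|\le1/2$.

The witness $W_S$ is the pair $(\psi_t,O_t(A_t))$ from a replay of $S$, with $\theta$ uniform in $[0,3\varepsilon]$ and $t$ uniform in $[0,T]$.

For each assignment of times, Duhamel's formula gives the derivative of the acceptance probability in $\theta$. Conditioning on the past at each $t$ yields
$$p_S'(\theta)=\int_0^T\mathbb E\langle\psi_t|i[G,O_t(A_t)]|\psi_t\rangle\,dt .$$
Therefore
$$s(W_S)=\frac{p_S(3\varepsilon)-p_S(0)}{3\varepsilon T}. \tag{7}$$

### 2. Variance and stability

**Lemma 5 (Variance).** *For every fixed $S$ and $\theta$,*
$$\int_0^T\lambda_t\,\mathbb E\sum_{E\in A_t}\big\|\big(E\,O_t(A_t-E)\,E-O_t(A_t)\big)\psi_t\big\|^2dt\le\frac14 .$$

*Proof.* Between control times, conditioning on the first infinitesimal interval gives
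$$-\partial_tO_t(A)=i\theta[G,O_t(A)]+\lambda_t\sum_{E\in A}\big(E\,O_t(A-E)\,E-O_t(A)\big).$$
Set $\varphi_t=O_t(A_t)\psi_t$, and let $\delta_E$ be the vector inside the norm in the statement. Between errors and controls,
$$\partial_t\varphi_t=-i\theta G\varphi_t-\lambda_t\sum_{E\in A_t}\delta_E .$$
When $E$ is applied, $\varphi_t$ jumps to $O_t(A_t-E)E\psi_t=E(\varphi_t+\delta_E)$. A control multiplies $\varphi_t$ by a unitary. Hence
$$\frac d{dt}\mathbb E\|\varphi_t\|^2=\lambda_t\,\mathbb E\sum_{E\in A_t}\Big(\|\varphi_t+\delta_E\|^2-\|\varphi_t\|^2-2\operatorname{Re}\langle\varphi_t,\delta_E\rangle\Big)=\lambda_t\,\mathbb E\sum_{E\in A_t}\|\delta_E\|^2 .$$
Integrate, and use $\|\varphi_T\|^2=1/4$. ∎

**Lemma 6 (Stability).** *For every $t<T$, multiset $A$ and unit vector $\psi$,*
$$\sum_{E\in A}\big\|\big(O_t(A)-O_t(A-E)\big)\psi\big\|^2\le\frac14 .$$

*Proof.* Let $Z=U(T,t)^\dagger(\Pi-\frac12)U(T,t)\psi$. Then $\|Z\|=1/2$ and $\mathbb EZ=O_t(A)\psi$.

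Let $\beta_i$ indicate that the $i$-th element $E_i$ of $A$ receives a time after $T$. These indicators are independent, with mean $q=T/(2T-t)\in[1/2,1)$. An element with $\beta_i=1$ is never applied, so $\mathbb E[Z\mid\beta_i=1]=O_t(A-E_i)\psi$.

The variables $\chi_i=(\beta_i-q)/\sqrt{q(1-q)}$ are orthonormal, and
$$\mathbb E[Z\mid\beta_i=1]-\mathbb EZ=\sqrt{\frac{1-q}{q}}\;\mathbb E[\chi_iZ].$$
Bessel's inequality gives $\sum_i\|\mathbb E[\chi_iZ]\|^2\le\mathbb E\|Z\|^2=1/4$. Since $(1-q)/q\le1$, the claim follows. ∎

### 3. Proof of Theorem 4

We have $\|(EOE-O)\psi\|=\|[O,E]\psi\|$ and $\int_0^T\lambda_t\,dt=\ln2$. Lemmas 5 and 6, together with $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$, give
$$\int_0^T\lambda_t\,\mathbb E\sum_{E\in A_t}\big\|[O_t(A_t-E),E]\psi_t\big\|^2dt\le\frac{1+\ln2}2<1. \tag{8}$$

Now let $S$ be a record of duration $2T$ with rates $a$. With their assigned times, its elements form the Poisson error process on $[0,2T]$. Thus $A_t$ is a record of duration $1/\lambda_t$, independent of $\psi_t$. Average (8) over $S$, and apply (4) conditionally on $\psi_t$:
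$$\int_0^T\sum_Pa_P\,\mathbb E\big\|[O_t(A_t),P]\psi_t\big\|^2dt\le1 .$$
Averaging over $\theta$ gives $\mathbb E_S\operatorname{leak}_a(W_S)\le1/T$. So the leakage exceeds $25/T$ with probability at most $0.04$.

For the same reason, $\mathbb E_S\,p_S(\theta)$ is the acceptance probability under $\mathcal L_{\theta,a}$. The nonnegative variable $1-p_S(3\varepsilon)+p_S(0)$ therefore has mean at most $0.02$. It exceeds $1/2$ with probability at most $0.04$. Equation (7) completes the proof. ∎

### 4. Rounding to a decoder

Take $G=Q$. For a witness $W$, define
$$f(P)=\mathbb E\langle\psi|i[Q,POP]|\psi\rangle .$$

**Lemma 7.** *We have $f(PQ)=-f(P)$ and $|f(P)-s(W)|\le2\sqrt{\ell_W(P)}$.*

*Proof.* The first claim follows from $[Q,QXQ]=-[Q,X]$. For the second, $X=POP-O$ is Hermitian, so
$$|\langle\psi|[Q,X]|\psi\rangle|\le2\|X\psi\|=2\|[O,P]\psi\|.$$
Average over the witness and apply Cauchy–Schwarz. ∎

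*Proof of Result 1.* The upper bound is Theorem 1.

For the lower bound, take a sensor of time $T_0$. It works in particular for the generators $\mathcal L_{\theta,a}$ with $G=Q$, so Theorem 4 applies. In each nontrivial syndrome, let $D$ select an element on which the score $f$ of $W_S$ is nonnegative.

Work on the event of Theorem 4, and write $s=s(W_S)>0$. Every misdecoded $P$ has $f(P)\le0$. This includes $P=Q$, because $f(Q)=-s$. By Lemma 7, each misdecoded $P$ has loss at least $s^2/4$. Hence
$$\operatorname{err}_a(D)\le\frac{4\operatorname{leak}_a(W_S)}{s^2}\le3600\,\varepsilon^2T .$$
With $\eta=3600\varepsilon^2T$, we obtain $T_{\rm learn}(\eta)+\eta/\varepsilon^2\le3602\,T$. Also, $s\le1$ gives $1/\varepsilon\le6T$. Since $T=O(T_0)$, this proves (3). ∎

## Appendix E: Optimal Times for Structured Families

### 1. A leave-one-out decoder

**Lemma 8 (after Refs. [13, 14]).** *If $\mathcal C$ has VC dimension $d$, there is a map $A\mapsto D_A$ from multisets to decoders with the following property. For every $\mathcal S\in\mathcal C$ and every multiset $A$ of elements of $\mathcal S\cup\{I\}$,*
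$$\sum_{E\in A}\mathbf 1\big[D_{A-E}([E])\ne E\big]\le d .$$

*Proof.* For a set $X$ of nontrivial syndromes, consider all choices of one Pauli from each syndrome in $X$. Let $V(X)$ be the set of choices contained in some member of $\mathcal C$. It has VC dimension at most $d$. Fix an orientation of its edges with out-degrees at most $d$.

To decode a nontrivial syndrome $x$, return the training Pauli with syndrome $x$ if there is one. Otherwise, let $X$ consist of $x$ and the nontrivial training syndromes. The training data have two extensions to $X$. If exactly one lies in $V(X)$, use it. If both do, use the head of the edge between them. Decode arbitrarily in any remaining case.

The multiset $A$ determines a vertex of $V(X)$, where $X$ is its set of nontrivial syndromes. Each leave-one-out mistake corresponds to a different edge leaving that vertex. ∎

### 2. Proof of Result 2

Define $M(t)=\min\{d,\Gamma t\}$ in case (a), and $M(t)=\sum_j\min\{1,b_jt\}$ in case (b). We first prove
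$$T_{\rm learn}\Big(\frac{10M(t)}t\Big)\le t,\qquad\qquad T_{\rm learn}\Big(\frac{M(t)}{20t}\Big)\ge t\quad\text{if }M(t)>0. \tag{9}$$

In case (a), Lemma 8 and (4) give $\mathbb E\operatorname{err}_a\le d/t$, and always $\operatorname{err}_a\le\Gamma$. In case (b), use a lookup table of the observed errors. It has
$$\mathbb E\operatorname{err}_a\le\sum_Pa_Pe^{-a_Pt}\le\sum_j\min\{b_j,1/t\}.$$
In both cases the mean is at most $M(t)/t$. Markov's inequality gives the first part of (9).

For the second part, assign weights to syndromes. In case (a), give each of $d$ shattered syndromes the weight $\min\{\Gamma/d,1/t\}$. In case (b), give the $j$-th nontrivial syndrome the weight $\min\{b_j,1/t\}$. The total weight is $w=M(t)/t$.

Place each weight on an independent, uniformly random element of its syndrome. Every resulting rate vector lies in $\mathcal F$. A record of duration at most $t$ misses a given syndrome with probability at least $1/e$. Any learner then decodes that syndrome wrongly with probability $1/2$. So $\mathbb E\operatorname{err}_a\ge w/(2e)>0.18w$.

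A learner that achieved $w/20$ with probability $0.9$ would have $\mathbb E\operatorname{err}_a\le0.15w$. This contradiction proves (9).

The function $(1+M(t))/t^2$ is continuous and strictly decreasing from $\infty$ to $0$. Let $T_*$ be the point where it equals $\varepsilon^2$. Then $T_*\ge1/\varepsilon$. Taking $\eta=10M(T_*)/T_*$ in (3) gives $T_{\rm sense}=O(T_*)$.

If $M(T_*)=0$, then $T_*=1/\varepsilon$ and the lower bound is immediate. Otherwise, by (9), every $\eta$ satisfies either $T_{\rm learn}(\eta)\ge T_*$ or
$$\frac\eta{\varepsilon^2}\ge\frac{M(T_*)}{20\,\varepsilon^2T_*}\ge\frac{T_*-1/\varepsilon}{20}.$$
Thus (3) gives $T_{\rm sense}=\Omega(T_*)$.

Solving for $T_*$ gives part (a). For the power law, use $M(t)=\Theta_\alpha(\min\{J,t^{1/\alpha}\})$ for $t\ge1$. ∎

The first two rows of the table follow directly from the definition of shattering. For subgroups, a set of syndromes is shattered exactly when it is linearly independent in $\mathbb F_2^{2n}/\langle Q\rangle$. For regions, there are at most $2^{rn}$ supports, and shattering $d$ syndromes requires $2^d$ of them.

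### 3. Proof of Result 3

No two elements of $\mathcal S\cup\{I\}$ differ by $Q$. The jump operators therefore contribute nothing to the entries in (5), and the Hamiltonian contributes exactly the stated values. Also, $\mathcal L_{PP}=0$ for $P\notin\mathcal S\cup\{I\}$. So Lemma 2 applies.

Take the schedule of Lemma 3 with $m=\max\{4096,80d\}$. Choose $\tau$ small enough that the schedule needs $N\ge100$ sensing steps and the error in Lemma 2 over $3N$ steps is at most $0.02$.

Perform $3N$ steps, choosing the type of each by an independent fair coin. Ignore any surplus sensing steps. By Hoeffding's inequality, there are at least $N$ sensing steps except with probability $e^{-N/6}<0.01$. At the end, train the decoder of Lemma 8 on all calibration labels.

Condition on the whole label sequence. It is independent of the coins and lies in $\mathcal S\cup\{I\}$. Let $B_j$ be the event that $E_j$ is misdecoded by the decoder trained on the calibration steps other than $j$. This event is independent of coin $j$. Hence
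$$\mathbb E\sum_{j\text{ sensing}}\mathbf 1[B_j]=\mathbb E\sum_{j\text{ calibration}}\mathbf 1[B_j]\le d,$$
where the inequality is Lemma 8.

With probability at least $0.95$, at most $20d\le m/4$ labels are misdecoded. Lemma 3 then applies, conditionally on the labels and coins. The total failure probability is below $1/3$, and the time is at most $408\sqrt m/\varepsilon$. ∎

## Appendix F: Computational Equivalence

*Proof of Result 4(a).* For any operator $X$,
$$e^{i\pi Q/4}Xe^{-i\pi Q/4}-e^{-i\pi Q/4}Xe^{i\pi Q/4}=i[Q,X].$$
Thus $f(P)$ is a difference of two acceptance probabilities. They belong to replays of $S$, with random $\theta$, in which $Pe^{\mp i\pi Q/4}$ is inserted at a uniformly random time.

A replay consists of the sensor's gates, Pauli errors and rotations about $Q$. It can therefore be simulated to any inverse-polynomial precision in polynomial time. For adaptive query durations, the simulator simply tracks the cumulative evolution time.

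Put $s_0=1/(6\varepsilon T)$. To decode a nontrivial syndrome $[P]$, estimate $f(P)$ within $s_0/2$, with failure probability $\zeta=1/(50(1+\Gamma T))$, and decide by the sign. This takes $O(s_0^{-2}\log(1/\zeta))$ replays. Storing the answer for each syndrome makes this a random decoder.

Work on the event of Theorem 4. A Pauli that is misdecoded despite an accurate estimate has $f(P)\le s_0/2$, and hence loss at least $s_0^2/16$. Such Paulis have total rate at most $14400\,\varepsilon^2T$.

Inaccurate estimates affect an expected rate of at most $\zeta\Gamma$. With probability at least $0.98$, this rate is at most $1/T\le36\,\varepsilon^2T$. So the learner has failure rate $O(\varepsilon^2T)$ with probability at least $0.9$.

For the converse, we may assume $\eta\le\Gamma$. The sensor of Theorem 1 then has $\mathrm{poly}(t,\Lambda,1/\varepsilon)$ steps. Each step needs a polynomial-size stabilizer circuit and at most one evaluation of the decoder. ∎

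*Proof of Result 4(b).* Let $F_k:\{0,1\}^{n-1}\to\{0,1\}$ be pseudorandom, with keys of length $n-1$. Let $Q$ be $Z$ on the last qubit. For each key $k$, spread total rate $1$ uniformly over the Paulis
$$X^x\otimes Z^{F_k(x)},\qquad x\ne0.$$
These supports are $Q$-free, and there are at most $2^{n-1}$ of them. So $d\le n-1$, and Result 2 gives $T_{\rm sense}=O(\sqrt n/\varepsilon)$.

Suppose a polynomial-size sensor has time at most $c/\varepsilon^2$ for infinitely many $n$, where $c$ is a small enough constant. Part (a) then gives an efficient learner with failure rate at most $0.1$, with probability at least $0.9$.

A distinguisher with oracle access to a function can generate a record from polynomially many queries. It then uses the decoder to predict the value at a fresh random nonzero point. For $F_k$, it succeeds with probability at least $0.81-o(1)$. For a random function, it succeeds with probability $1/2+o(1)$. This contradicts pseudorandomness. ∎

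## Appendix G: Arbitrary Signals

Let $G$ be known and Hermitian, with $\|G\|\le1$. Let $T^G_{\rm sense}(\varepsilon)$ be the optimal time for estimating $\theta\in[-1,1]$ from $\mathcal L_{\theta,a}$, where $a\in\mathcal F$ is unknown.

Let $T_{\rm code}(s,\eta)$ be the infimum of the record durations at which some map from records to witnesses achieves signal at least $s$ and leakage at most $\eta$. It must do so with probability at least $0.9$ for every $a\in\mathcal F$.

**Theorem 9.** *For every such $G$ and every family of Pauli noise,*
$$T^G_{\rm sense}(\varepsilon)=\Theta\Big(\inf_{0<s\le1,\ \eta\ge0}\Big[T_{\rm code}(s,\eta)+\frac1{s\varepsilon}+\frac\eta{s^2\varepsilon^2}\Big]\Big).$$

*Proof.* For the lower bound, apply Theorem 4 and take $s=1/(6\varepsilon T)$ and $\eta=25/T$. All three terms are $O(T)$.

For the upper bound, learn a witness $W$ using calibration steps. Its signal and losses are finitely many expectations, so a finite mixture reproduces them by Carathéodory's theorem. Taking a direct sum over that mixture, we may assume that $W$ is a single pair $(\psi,O)$.

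Set $\nu=1+\|O\psi\|^2\le5/4$, and define
$$\psi_\pm=\nu^{-1/2}(I\pm iO)\psi,\qquad U=(I-iO)(I+iO)^{-1}.$$
Then $U$ is unitary and $U\psi_+=\psi_-$. The known number
$$\sigma=\langle\psi_+|G|\psi_+\rangle-\langle\psi_-|G|\psi_-\rangle=2s(W)/\nu$$
satisfies $s\le\sigma\le4\|O\psi\|/\nu\le8/5$.

In each step, prepare $\psi_+$ and apply $U$ controlled on a memory qubit. Evolve for time $\tau$, apply the controlled $U^\dagger$, and discard everything except the memory. Its coherence is multiplied by
$$\operatorname{tr}\big[U^\dagger e^{\tau\mathcal L_{\theta,a}}(|\psi_-\rangle\langle\psi_+|)\big]=1+\tau\Big(i\theta\sigma+\sum_Pa_P(z_P-1)\Big)+O(\Lambda^2\tau^2),$$
where $z_P=\langle UP\psi_+,P\psi_-\rangle$. A direct expansion gives
$$UP\psi_+-P\psi_-=-i\nu^{-1/2}(I+U)[O,P]\psi .$$
Hence $1-\operatorname{Re}z_P\le2\ell_W(P)$. Since $|z_P|\le1$, also $(\operatorname{Im}z_P)^2\le4\ell_W(P)$.

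Up to an error that vanishes with $\tau$, the memory therefore precesses at frequency $\theta\sigma+b$, where $b=\sum_Pa_P\operatorname{Im}z_P$. It also undergoes sign flips at rate at most $\eta$.

Take a fresh record $A$ of duration $t'$, and set $\hat b=\frac1{t'}\sum_{E\in A}\operatorname{Im}z_E$. This estimator is unbiased, with variance at most $4\eta/t'$. So $t'=O(\eta/(s\varepsilon)^2)$ gives $|\hat b-b|\le s\varepsilon/2$ with probability at least $0.98$. If $\eta=0$, then $b=0$ and this stage is unnecessary.

Counter-rotate the memory at frequency $\hat b$. The remaining frequency $2h=\theta\sigma+b-\hat b$ has $|h|\le1$. As in the proof of Theorem 1, Lemma 3 estimates $h$ within $s\varepsilon/4$ in time $O(1/(s\varepsilon)+\eta/(s\varepsilon)^2)$. Then $2\hat h/\sigma$ is within $\varepsilon$ of $\theta$. For small enough $\tau$, the total failure probability is at most $0.24$. ∎

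## Appendix H: Finding an Unspecified Term

*Proof of Result 5.* Put the test in normal form. Let $U(t)$ be its propagator with $H=0$, including the errors strictly before time $t$. Define
$$Q(t)=U(t)^\dagger QU(t),\qquad v(t)=Q(t)\psi_0.$$
Write $\|\cdot\|_2$ for the root mean square norm over $Q$ and the error process.

*Overlaps at error times.* Consider two error times $t_j<t_k$. Condition on all error times, and on all labels except the label $E$ at $t_j$. Let $\varphi=U(t_j)\psi_0$.

Let $W=\sum_PP\otimes w_P$ be the propagator from just after $t_j$ to just before $t_k$, where the $w_P$ act on the ancillas. Unitarity gives $\sum_Pw_P^\dagger w_P=I$. We have
$$\langle v(t_k),v(t_j)\rangle=\langle WE\varphi,\ QWEQ\,\varphi\rangle,\qquad\mathbb E_Q[QWEQ]=I\otimes w_E .$$
Averaging over $E$ and applying Cauchy–Schwarz gives
$$\big|\mathbb E\langle v(t_k),v(t_j)\rangle\big|\le\sum_E\frac{a_E}\Gamma\|w_E\varphi\|\le\sqrt\kappa .$$

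*Time averages.* Fix an interval of length $l\le1/\varepsilon$. Let $F$ be the integral of $v$ over it, and let $X$ be the sum of $v$ over its error times. The overlap bound gives
$$\|X\|_2^2\le\Gamma l+(\Gamma l)^2\sqrt\kappa.$$
The process $v$ is predictable and has unit norm. The isometry for compensated Poisson integrals therefore gives $\|X-\Gamma F\|_2^2=\Gamma l$. Combining the two bounds,
$$\varepsilon\|F\|_2\le\Delta:=2\sqrt{\varepsilon/\Gamma}+\kappa^{1/4}. \tag{10}$$

*Adding the signal.* Let $V(t',t)$ be the propagator generated by $\varepsilon Q(t)$. With the signal present, the final state is $U(T)V(T,0)\psi_0$.

On a block $[u,u']$ of length at most $1/\varepsilon$, set $F(t)=\int_u^tv$. Integration by parts gives
$$(V(u',u)-I)\psi_0=-i\varepsilon\int_u^{u'}V(u',t)v(t)\,dt=-i\varepsilon\Big(F(u')-\int_u^{u'}\partial_tV(u',t)\,F(t)\,dt\Big).$$
Since $\|\partial_tV\|=\varepsilon$, (10) bounds the root mean square norm of this vector by $2\Delta$. Telescoping over blocks yields
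$$\|V(T,0)\psi_0-\psi_0\|_2\le2\Delta\lceil\varepsilon T\rceil .$$

The left side bounds the difference in acceptance probabilities, so it is at least $1/4$. It is also at most $\varepsilon T$, which gives $\lceil\varepsilon T\rceil\le5\varepsilon T$. Therefore $T\ge1/(40\,\varepsilon\Delta)$. ∎
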